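# The Degree of the Learned Objective, Not the Regularizer, Sets the Worst-Case Rate of Legendre-Regularized Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Legendre-regularized policy chooses a decision by minimizing a learned linear function plus a regularizer over the feasible region. Lin, Chen and Wang proved that these policies are universal approximators and asked how the regularizer affects their statistical performance. We answer this question in the worst case over feasible regions, for smooth and strongly convex conditional losses. Say that a policy has order $p$ if its learned function is a polynomial of degree at most $p$. For contexts in dimension $d$, decisions in dimension $d+3$, and one explicit polynomial loss, every class of latent models of VC-type dimension $W$ has regret $\Omega(W^{-2p/d})$ on some polytope. This holds for every regularizer, even one chosen with full knowledge of the problem. At order one it is the regret of a lookup table. When $p$ is odd or equal to 2, we prove a matching upper bound for sufficiently smooth losses, uniformly over convex regions in the unit ball, with a smooth and feasible layer. If the loss has $\beta$ derivatives in the context, empirical risk minimization with $N$ samples then has regret $\tilde O(N^{-2s/(2s+d)})$, where $s=\min\{p,\beta\}$. For $p\ge\beta$ this is minimax optimal up to a logarithm.

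## 1. Introduction

Contextual optimization seeks a rule that turns an observed context $x$ into a decision $w$ in a known convex region $S$. Given a random parameter $\xi$ and a loss $\ell$, write $L(w;x)=\mathbb E[\ell(w;\xi)\mid x]$. A policy $\pi$ with values in $S$ is judged by its regret
$$R(\pi)=\mathbb E\,R_\pi(x),\qquad R_\pi(x)=L(\pi(x);x)-\min_{w\in S}L(w;x).$$

Lin, Chen and Wang (2026) introduce *Legendre-regularized policies* (LRPs). A latent model maps $x$ to a linear function $g_x$, and an optimization layer returns
$$\pi(x)=\arg\min_{w\in S}\{g_x(w)+\phi(w)\}. \tag{1}$$
For a regularizer $\phi$ that is admissible in their sense, they show that the layer is feasible and differentiable and that LRPs can approximate every continuous feasible policy. Their approximation theorem has no rate. They leave open how the regularizer and its scale affect statistical performance and computational cost.

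There is reason to hope for fast rates. Even when $L$ is smooth, the optimal policy has kinks where the active constraints change, so in general it is only Lipschitz. But the layer knows $S$. It might produce the kinks itself and leave a smooth function for the latent model to learn. This happens for linear losses and for quadratic losses with a constant Hessian, where one latent model serves every feasible region.

We prove that no regularizer achieves this for general smooth losses. The worst-case rate is governed instead by the degree of $g_x$ as a polynomial in $w$, which we call the *order* of the policy. Our results are as follows.

1. **A lower bound for all regularizers.** For one polynomial loss, every order-$p$ class of VC-type dimension $W$ has regret $\Omega(W^{-2p/d})$ on some polytope with $O(W)$ vertices (Theorem 1). At order one, reaching inverse-polynomial regret on a well-conditioned quadratic loss can require $W$ exponential in the dimension.
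2. **A lower bound for training.** The same rate applies to any training procedure that receives only $W$ bits about $S$, for example from forward and backward passes through the layer (Corollary 1).
3. **An explicit hard region.** For scalar contexts and latent models with $W$ polynomial pieces of bounded degree, the lower bound holds on a projection of a polyhedron with $O(\log W)$ inequalities (Proposition 1).
4. **Matching upper bounds.** For $p$ odd or $p=2$, and strongly convex losses with enough derivatives, smooth order-$p$ layers attain $O(W^{-2p/d})$ with constants independent of $S$. When the order is at least the smoothness of the loss in the context, they attain the minimax statistical rate up to a logarithm (Theorem 2).

The lower bounds concern the worst feasible region, and in Theorem 1 the latent class is fixed before the region. They do not rank regularizers on a particular simple region such as a box.

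**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $S^\circ$ for the relative interior of $S$. The context space is $\mathcal X=[-1,1]^d$. The space $\mathcal P_p$ consists of the polynomials on $\mathbb R^n$ of degree at most $p$ with zero constant term, identified with their coefficient vectors. Positive constants $c,C$ may change from line to line. They never depend on $S$, the regularizer, the model size or the sample size.

### 1.1. Related Literature

*Hard-constraint layers.* Universal approximation is known for projection layers (Min and Azizan 2024), soft radial layers (Schneider and Kuhn 2026) and LRPs. Layers with learned quadratic objectives go back to Amos and Kolter (2017). They have order two in our terminology. Our results quantify what the extra degree buys.

*Linear surrogates.* Solving a nonlinear problem through a learned linear objective is a common design (Ferber et al. 2023, Schiffer et al. 2026). Aubin-Frankowski et al. (2024) bound its generalization error relative to the best policy in the class. We study the regret of that best policy. We know of no earlier lower bound on it that holds for every regularizer.

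*Rates in contextual optimization.* Hu, Kallus and Mao (2022) obtain fast rates for linear losses. For nonlinear losses, smoothness can be exploited by first estimating $L$ with kernel regression (Bertsimas and Koduri 2022). Hong, Huang and Li (2026) point out that this can destroy convexity of the decision problem. The exponent $2\beta/(2\beta+d)$ is the classical one for regression (Stone 1982). We attain it by end-to-end training of a convex layer, uniformly over feasible regions.

*Techniques.* Lemma 1 is the monotonicity inequality of revealed preference theory (see Rochet 1987). Placing independent features along a curved boundary is the idea behind entropy bounds for convex sets (Dudley 1974, Bronshtein 1976). Lower bounds on approximation by VC counting appear in Maiorov and Ratsaby (1999). That counting cannot be applied directly to our policies, because the regularizer may store arbitrary information about $S$. Our construction forces the information into the latent model. The upper bound uses the convex Taylor models of Nesterov (2021), whose local accuracy is studied by Doikov and Nesterov (2022).

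## 2. Regularized Policies of Order $p$

### 2.1. Problem Class

Fix positive integers $n,d,p,\beta$ and positive numbers $\mu,A$.

**Assumption 1.** The region $S\subseteq\mathbb B$ is nonempty, compact and convex. Each $\ell(\cdot;\xi)$ is $A$-Lipschitz on $\mathbb B$. Each $L(\cdot;x)$ is $\mu$-strongly convex on $\mathbb B$. The mixed partial derivatives of $L$ of order at most $p+1$ in $w$ and at most $\beta$ in $x$ are continuous and bounded by $A$ on $\mathbb B\times\mathcal X$.

Only the conditional loss must be smooth. The sample loss may be piecewise linear, as in a newsvendor problem with a smooth positive demand density.

Let $\pi^*(x)$ be the optimal decision. Adding the optimality conditions at $x$ and $x'$ gives
$$\mu|\pi^*(x)-\pi^*(x')|\le\sup_{w\in\mathbb B}|\nabla L(w;x)-\nabla L(w;x')|\le C|x-x'|. \tag{2}$$

### 2.2. Policy Class

**Definition 1.** A *latent model of order $p$* is a map $g:\mathcal X\to\mathcal P_p$, written $x\mapsto g_x$. It *generates* a measurable policy $\pi$ on $S$ if, for some $\phi:S\to\mathbb R\cup\{+\infty\}$ that is not identically $+\infty$, the point $\pi(x)$ is the unique minimizer in (1) for every $x$. For a class $\mathcal G$ of latent models, let
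$$\mathcal E(S,\mathcal G)=\inf\{R(\pi):\pi\text{ is generated on }S\text{ by some }g\in\mathcal G\}.$$

The infimum ranges over all regularizers, convex or not, and hence over all smoothing parameters. The regularizer may depend on $S$, $L$ and $g$. The following inequality eliminates it.

**Lemma 1.** *If $g$ generates $\pi$ and $P=g_x-g_{x'}$, then $P(\pi(x))\le P(\pi(x'))$. If $P=0$, then $\pi(x)=\pi(x')$.*

*Proof.* Compare $\pi(x)$ with $\pi(x')$ in the objective for $x$ and in the objective for $x'$. Add the two inequalities. The values of $\phi$ are finite and cancel. The second claim follows from uniqueness. ∎

**Definition 2.** A *comparison* is a test $\lambda(g_x-g_{x'})>0$, where $x,x'\in\mathcal X$ and $\lambda$ is a linear functional on $\mathcal P_p$. We write $\dim(\mathcal G)$ for the largest number of comparisons on which $\mathcal G$ realizes every pattern of outcomes.

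### 2.3. Examples

The LRPs of Lin, Chen and Wang (2026) have order one. This includes their logarithmic and entropic layers and the perturbed optimizers of Berthet et al. (2020). Euclidean projection of a network output onto $S$ also has order one.

A finite class has $\dim(\mathcal G)\le\log_2|\mathcal G|$. A subset of a $W$-dimensional linear space of latent models has $\dim(\mathcal G)\le W$. A ReLU architecture with $U$ real weights and $T$ layers has $\dim(\mathcal G)=O(UT\log U+UT^2)$. Indeed, a comparison is computed by two copies of the network followed by squaring units, so the VC bound for piecewise-polynomial networks applies (Bartlett et al. 2019).

## 3. Limits on Expressive Power

### 3.1. The Hard Loss

Let $n=d+3$. Write $w=(y,u,v)$, with $y=(y_0,y_1,\dots,y_d)$ and $u,v\in\mathbb R$, and denote the coordinate vectors by $e_0,\dots,e_d,e_u,e_v$. Put
$$m=m(x)=(0,x_1^2,x_2,\dots,x_d),\qquad D(y)=\prod_{i=1}^p\Big(y_1-\big(i-\tfrac12\big)y_0\Big).$$
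Throughout this section $\xi=x$ and $\ell=L$, where
$$L(w;x)=\tfrac12|y-2m|^2+\tfrac12\big(u+1-\tfrac12|m|^2\big)^2+\tfrac12v^2-\kappa\,x_1\,v\,D(y-m). \tag{3}$$
Choose $\kappa=\kappa(p)>0$ so that the last term has Hessian norm at most $1/2$ on $\mathbb B$. Then Assumption 1 holds with $\mu=1/2$, for every $\beta$ and a suitable $A$.

This loss has degree $p+1$ in $w$. At order $p+1$, the single latent model $g_x=L(\cdot;x)-L(0;x)$ therefore generates the optimal policy on every $S$.

Let $\Omega=\{m\in\mathbb R^{d+1}:m_0=0,\ |m-e_1/2|\le1/4\}$. Each $m\in\Omega$ comes from the two contexts
$$x^\pm(m)=(\pm\sqrt{m_1},m_2,\dots,m_d).$$
Both have $|x_1|\ge1/2$, and their losses differ only in the sign of the last term.

### 3.2. The Hard Feasible Regions

We place many short segments near the paraboloid $u=|y|^2/2$, $v=0$. The contexts $x^+$ and $x^-$ will prefer opposite ends of a segment. Which end each prefers will alternate $p$ times as the segment is moved along a line.

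The small constants $h_0,\rho_0\in(0,1]$, the large constants $\Gamma,\Gamma'$, and the $O(\cdot)$ terms in this subsection depend only on $p$.

A *site* is a pair $(a,h)$ with center $a\in\Omega$ and size $0<h\le h_0$. Given a site, put
$$\rho=\rho_0h^p,\qquad w_a=(a,\tfrac12|a|^2,0),\qquad H(w)=u-\langle a,y\rangle+\tfrac12|a|^2.$$
Thus $H$ is the height above the tangent plane of the paraboloid at $w_a$. For $t\in\mathbb R$ and $\zeta=(\zeta_y,\zeta_u,\zeta_v)\in\mathbb R^n$, define $w=\Theta_t(\zeta)$ by
$$y=a+h(e_0+te_1)+\frac{\rho^2}{h}\zeta_y,\qquad H(w)=\rho^2\zeta_u,\qquad v=\rho\zeta_v.$$
This map is jointly affine in $(t,\zeta)$, and each $\Theta_t$ is invertible.

An *option* is a triple $\omega=(j,\alpha,b)$ with
$$j\in\{0,\dots,p\},\qquad\alpha\in\mathbb Z_+^n,\ \ \|\alpha\|_1\le p-1,\qquad b\in\{e_v,\ e_v+e_0,\ \dots,\ e_v+e_d,\ e_v+e_u\}.$$
Let $K$ be the number of options. We have $K\ge8$, and $K=2n$ when $p=1$. The *endpoints* of an option are
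$$(w^+_\omega,w^-_\omega)=\begin{cases}(\Theta_j(\alpha+b),\ \Theta_j(\alpha))&\text{if }p-j\text{ is even},\\(\Theta_j(\alpha),\ \Theta_j(\alpha+b))&\text{if }p-j\text{ is odd}.\end{cases}$$
Since $H(w)=\frac12|y-a|^2+(u-\frac12|y|^2)$, both endpoints satisfy
$$|y-a|=O(h),\qquad\big|u-\tfrac12|y|^2\big|=O(h^2),\qquad|v|=O(h). \tag{4}$$
They lie within $O(h)$ of $w_a$, and hence in $\mathbb B$ when $h_0$ is small.

Call a point $w\in\mathbb B$ *remote* from the site if $r=|w-w_a|$ satisfies $r\ge\Gamma h$ and $H(w)\ge r^2/16$.

**Lemma 2.** *Fix a site and an option $\omega=(j,\alpha,b)$. Let $S$ be the closed convex hull of $w_\omega^+$, $w_\omega^-$ and any set of remote points. If $m\in\Omega$ and $|m-a|\le h/8$, then for both signs and all $w\in S$,*
$$L(w;x^\pm(m))-L(w_\omega^\pm;x^\pm(m))\ge\tfrac12\rho^2\,\big|\Theta_j^{-1}(w)-\Theta_j^{-1}(w_\omega^\pm)\big|.$$

*Proof.* Fix a sign. Write $x=x^\pm(m)$, $w^*=w_\omega^\pm=(y^*,u^*,v^*)$ and $G=\nabla L(w^*;x)$. For any $w$, let $\Delta=w-w^*$, and let $\Delta y,\Delta H,\Delta v,\Delta\zeta$ be the corresponding changes in $y,H,v,\Theta_j^{-1}$. By convexity of $L$, it suffices to prove
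$$\langle G,\Delta\rangle\ge\tfrac12\rho^2|\Delta\zeta|. \tag{5}$$
The points satisfying (5) form a closed convex set. So we need only check the other endpoint and the remote points.

Differentiating (3) gives $G_y=-a+O(h)$, $G_u=1+O(h)$ and $G_v=v^*-\kappa x_1D(y^*-m)$. Therefore
$$\langle G,\Delta\rangle=\Delta H+O(h)\big(|\Delta y|+|\Delta H|\big)+G_v\,\Delta v. \tag{6}$$
The $i$th factor of $D(y^*-m)$ differs from $h(j-i+\frac12)$ by at most $h/8+O(\rho_0^2h)$. For small $\rho_0$, it follows that $D(y^*-m)$ has sign $(-1)^{p-j}$ and magnitude between $(h/4)^p$ and $O(h^p)$.

At the other endpoint, $|\Delta H|\le\rho^2$, $|\Delta y|\le\rho^2/h$ and $|\Delta v|=\rho$. The labeling of the endpoints makes $-x_1D(y^*-m)\Delta v$ positive. Since $v^*=O(\rho)$, equation (6) gives
$$\langle G,\Delta\rangle\ge\tfrac\kappa2(h/4)^p\rho-O(\rho^2)\ge\rho^2$$
for small $\rho_0$. As $|\Delta\zeta|\le\sqrt2$, inequality (5) holds.

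At a remote point, take $\Gamma$ large. Then $|\Delta|\le2r$ and $\Delta H\ge r^2/16-O(h^2)>0$. Since $G_v=O(h)$, equation (6) gives $\langle G,\Delta\rangle=\Delta H+O(hr)\ge r^2/32$. Consequently
$$\rho^2|\Delta\zeta|\le h|\Delta y|+\Delta H+\rho|\Delta v|\le\langle G,\Delta\rangle+O(hr)\le2\langle G,\Delta\rangle.\qquad∎$$

A finite or countable family of sites is *separated* if $|a-a'|\ge\Gamma'(h+h')$ for any two of its members. In that case, every point $w$ satisfying (4) for $(a',h')$ is remote from $(a,h)$. To see this, put $\delta=|y-a|$. For large $\Gamma'$,
$$\delta\ge\tfrac12\Gamma'(h+h'),\qquad\delta\le r\le\sqrt2\,\delta+O(h')\le2\delta,\qquad H(w)\ge\tfrac12\delta^2-O(h'^2)\ge\tfrac14\delta^2.$$

Given a separated family and one option at each site, we let $S$ be the closed convex hull of all the endpoints. Lemma 2 then applies at every site.

### 3.3. What the Latent Model Must Know

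Fix a site, a point $m$ as in Lemma 2, and a latent model $g$ of order $p$. Let $P=g_{x^+(m)}-g_{x^-(m)}$. The *excluded option* is the first maximizer, in a fixed ordering of the options, of
$$\delta_\omega=P(w_\omega^+)-P(w_\omega^-).$$
It is determined by at most $K^2$ comparisons and does not involve the regularizer.

**Lemma 3.** *There is $\epsilon=\epsilon(n,p)>0$ with the following property. In the setting of Lemma 2, suppose that the option used in $S$ is the excluded option of $g$ at $m$. Then every policy $\pi$ generated by $g$ satisfies*
$$R_\pi(x^+(m))+R_\pi(x^-(m))\ge\tfrac12\epsilon\rho^2. \tag{7}$$
*For $p=1$ one may take $\epsilon=1/(5\sqrt n)$.*

*Proof.* Fix $\alpha$ and $b$. The vector $\Theta_t(\alpha+b)-\Theta_t(\alpha)$ does not depend on $t$. Hence
$$Q(t)=P(\Theta_t(\alpha+b))-P(\Theta_t(\alpha))$$
has degree at most $p-1$, and its $p$th finite difference vanishes. Since $\delta_{(j,\alpha,b)}=(-1)^{p-j}Q(j)$, this says
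$$\sum_{j=0}^p\binom pj\,\delta_{(j,\alpha,b)}=0.$$
Thus $\delta^*=\max_\omega\delta_\omega$ is nonnegative, and $|\delta_\omega|\le2^p\delta^*$ for every option.

Next, $\max_{\alpha,b}|f(\alpha+b)-f(\alpha)|$ is a norm on polynomials of degree at most $p$ modulo constants. Indeed, the points $\alpha$ determine polynomials of degree at most $p-1$. If the maximum is zero, then $f$ is periodic along every $b$. These vectors form a basis, so $f$ is constant.

Let $\omega=(j,\alpha,b)$ be the excluded option and $f=P\circ\Theta_j$. By equivalence of norms, $|\nabla f|\le C_1\delta^*$ on the ball of radius $p+2$, for some $C_1=C_1(n,p)\ge1$. In particular, $\delta^*>0$ unless $P=0$. Put $\epsilon=2/(5C_1)$. For $p=1$ we have $|\delta_\omega|\le\delta^*$ for all options, so $C_1=2\sqrt n$ is valid.

Suppose (7) fails. By Lemma 2, the decisions $\pi(x^\pm)$ lie within $\epsilon$ of $w_\omega^\pm$ in the coordinates $\Theta_j^{-1}$. They are distinct because $|b|\ge1>2\epsilon$. Lemma 1 gives $P\ne0$, and so
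$$P(\pi(x^+))-P(\pi(x^-))\ge\delta^*-2\epsilon C_1\delta^*>0.$$
This contradicts Lemma 1. ∎

A good latent model must therefore avoid excluding the true option at most sites. A small class cannot do this when the options are random.

**Lemma 4.** *Let $\dim(\mathcal G)\le W$, with $W\ge1$. In a separated family, select $M\ge200\,WK\log K$ sites of a common size $h$, and draw their options independently and uniformly. Fix an offset $\eta$ with $|\eta|\le h/8$ and $a+\eta\in\Omega$ for each selected center $a$.*

*With probability at least $1-e^{-2W}$, the following holds for all choices of options at the other sites. Every policy generated by a member of $\mathcal G$ satisfies (7), with $m=a+\eta$, at $M/(2K)$ or more of the selected sites.*

*Proof.* The vector of excluded options of $g$ is determined by at most $K^2M$ fixed comparisons. By Sauer's lemma and the lower bound on $M$, the class produces at most
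$$(eK^2M/W)^W\le e^{M/(16K)}$$
such vectors. A fixed vector agrees with the random options at a binomial number of sites with mean $M/K$. By Chernoff's bound, this number is below $M/(2K)$ with probability at most $e^{-M/(8K)}$. A union bound leaves a failure probability of at most $e^{-M/(16K)}\le e^{-2W}$. Lemma 3 applies at every site of agreement. ∎

### 3.4. Resulting Lower Bounds

**Theorem 1.** *Fix $d,p\ge1$. Consider the loss (3) and latent classes of order $p$. In parts 1 and 2, $x$ is uniform on $\mathcal X$ and the constants depend only on $d$ and $p$.*

1. *For each integer $W\ge1$ there is a random polytope $S\subseteq\mathbb B$, with at most $CW$ vertices and diameter at least $c$, such that each fixed class with $\dim(\mathcal G)\le W$ satisfies*
$$\mathcal E(S,\mathcal G)\ge c\,W^{-2p/d}$$
*with probability at least $1-e^{-W}$.*

2. *For every sequence of classes with $\dim(\mathcal G_W)\le W$, there is a single compact convex set $S\subseteq\mathbb B$ such that, for all large $W$,*
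$$\mathcal E(S,\mathcal G_W)\ge c\,W^{-2p/d}(\log W)^{-2-4p/d}.$$

3. *Let $p=1$, so that the loss is quadratic with Hessian eigenvalues in $[1/2,3/2]$. There are an absolute constant $c_0>0$ and a set of $2^{d+1}$ contexts with the following property. If $x$ is uniform on this set and $\max\{1,\dim(\mathcal G)\}\le c_02^d/(n\log n)$, then some polytope $S\subseteq\mathbb B$ has $\mathcal E(S,\mathcal G)\ge c_0n^{-3/2}$.*

*Proof.* We first integrate Lemma 4 over offsets. Suppose the selected centers lie in a fixed closed cube in the relative interior of $\Omega$, and $h$ is small. Let $E=\{\eta:\eta_0=0,\ |\eta|\le h/8\}$. The balls $a+E$ are disjoint subsets of $\Omega$, and each map $m\mapsto x^\pm(m)$ has Jacobian at least $1/2$ in absolute value. Hence
$$R(\pi)\ge2^{-d-1}\int_E\ \sum_a\big[R_\pi(x^+(a+\eta))+R_\pi(x^-(a+\eta))\big]\,d\eta. \tag{8}$$

Call an assignment of the $M$ options *easy* if, for some options at the other sites, some policy generated by $\mathcal G$ has regret below $cMh^{d+2p}$. Fix one such policy for each easy assignment. If $c$ is small, (8) shows that for more than half of the offsets this policy satisfies (7) at fewer than $M/(2K)$ sites. For each fixed offset, Lemma 4 bounds the probability of that event by $e^{-2W}$. By Fubini's theorem, the easy assignments have probability at most $2e^{-2W}\le e^{-W}$. Outside this event,
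$$\mathcal E(S,\mathcal G)\ge cMh^{d+2p}. \tag{9}$$

For part 1, fill the cube with a grid of sites of size $h$ and spacing $2\Gamma'h$. Then $M$ is of order $h^{-d}$. Take $h=c'W^{-1/d}$, with $c'$ small enough for Lemma 4, and apply (9).

For part 2, divide the cube into slabs of width proportional to $l^{-2}$, for $l\ge l_0$. Fill the middle half of slab $l$ with a grid of sites of size $h_l=2^{-l}$ and spacing $2\Gamma'h_l$. For large $l_0$ the whole family is separated. The number $M_l$ of sites in slab $l$ is of order $h_l^{-d}/l^2$. Draw all options independently.

Given $W$, select the first slab with $M_l\ge200\,WK\log K$. Then $M_l=O(W)$ and $l=O(\log W)$, so (9) gives the stated bound. The failure probabilities $e^{-W}$ are summable. By the Borel–Cantelli lemma, almost every $S$ satisfies the bound for all large $W$.

For part 3, a volume comparison gives $M=2^d$ points of $\Omega$ at mutual distance at least $1/8$. Use them as centers, with the absolute size $h=\min\{h_0,1/(16\Gamma')\}$, and take the contexts $x^\pm(a)$. Lemma 4 with $\eta=0$ gives a polytope on which every generated policy has regret at least
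$$\frac1{2M}\cdot\frac M{2K}\cdot\frac{\epsilon\rho^2}{2}.$$
Here $K=2n$, $\epsilon=1/(5\sqrt n)$, and $\rho$ is an absolute constant. ∎

The polytope in part 1 is drawn without reference to the class. The bound therefore also limits training, however large the model is.

**Corollary 1.** *Consider the loss (3) with uniform contexts. Suppose a randomized procedure chooses an order-$p$ latent model using unlimited data and computation, but learns about $S$ and the regularizer only through queries whose answers total at most $W$ bits. Then on some polytope, with probability at least $1/2$, every policy generated by its output has regret at least $cW^{-2p/d}$.*

*Proof.* The law of the data does not depend on $S$. Conditionally on the data and the internal randomness, the output lies in a fixed class of at most $2^{W+1}$ models. Apply part 1 of Theorem 1 with $W+1$ in place of $W$, and average over $S$. ∎

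### 3.5. A Hard Region with a Short Description

Random options take many bits to describe. For scalar contexts and piecewise-polynomial models, a periodic pattern is enough. We build it by repeated reflection, following Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011).

**Proposition 1.** *Let $d=1$, with uniform contexts and the loss (3). For each $k\ge2$ there is an explicit polytope $S_k\subset\mathbb R^4$ that is a projection of a polyhedron with $2k+C(p)$ inequalities and has the following property. If an order-$p$ latent model has at most $c2^k$ polynomial pieces of degree at most $q$, then every policy it generates on $S_k$ has regret at least $c4^{-pk}$. Here $c=c(p,q)>0$.*

*Proof.* Divide $[3/8,5/8]$ into $2^k$ equal blocks. Divide the first block into $K$ equal intervals and place a site at each midpoint, using every option once. Give these sites size $h=c'2^{-k}$ for a small $c'=c'(p)$. Start with the convex hull of their endpoints.

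The affine map
$$\sigma_\theta(w)=w+2(\theta-y_1)(e_1+\theta e_u)$$
reflects $y_1$ about $\theta$ and preserves $y_0$, $v$ and $u-|y|^2/2$. For a polytope $Q\subseteq\{y_1\le\theta\}$,
$$\operatorname{conv}(Q\cup\sigma_\theta Q)=\{w+t(e_1+\theta e_u):w\in Q,\ 0\le t\le2(\theta-y_1)\}.$$
This operation adds one variable and two inequalities. Apply it $k$ times, each time at the right end of the blocks filled so far, to obtain $S_k$.

An even number of reflections carries the endpoints of an option at one center to the endpoints of the same option at a translated center. So $2^{k-1}$ blocks contain every option. The points in the remaining blocks satisfy (4) for their reflected centers, and are therefore remote from these sites. Thus Lemma 3 applies in the $2^{k-1}$ blocks.

Fix an offset $\eta$, let the center $a$ vary continuously, and put $t=\sqrt{a_1+\eta_1}$. Each difference $\delta_\omega-\delta_{\omega'}$ is piecewise polynomial in $t$, of degree at most $q+4p$. If the latent model has $W$ pieces, the excluded option changes at most $C(p,q)W$ times. For $W\le c2^k$, it is constant on at least $2^{k-2}$ of the blocks that contain every option. Each of these blocks has a site satisfying (7). By (8), the regret is at least a constant times $2^kh^{1+2p}$. ∎

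## 4. Matching Upper Bounds and Statistical Rates

### 4.1. A Smooth Layer of Order $p$

Let $p$ be odd or equal to 2. Constants in this section may depend on $n,d,p,\beta,\mu,A$. Derivatives of regularizers are taken within the affine hull of $S$.

Let $\phi$ be closed, strongly convex and of class $C^2$ on $S^\circ$, with $S^\circ\subseteq\operatorname{dom}\phi\subseteq S$ and a gradient that diverges at the relative boundary. Such a regularizer is admissible in the sense of Lin, Chen and Wang (2026). Assume also that
$$\langle\nabla\phi(w),w'-w\rangle\le\nu\qquad\text{for all }w\in S^\circ,\ w'\in S. \tag{10}$$
On a polytope, the logarithmic barrier satisfies (10) with $\nu$ equal to the number of inequalities. The entropic regularizer satisfies it with $\nu=\sup_S\phi-\inf_S\phi$. On any $S$ one may use the entropic barrier of Bubeck and Eldan (2019). It is $C^\infty$ and $n$-self-concordant (Chewi 2021), which gives (10) with $\nu=n$.

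Put $\Phi(w)=B|w|^{p+1}$ for odd $p$, and $\Phi=0$ for $p=2$. For $\tau>0$ define
$$w_p(z)=\arg\min_{w\in S}\{z(w)+\Phi(w)+\tau\phi(w)\}.$$
This is (1) with the regularizer $\Phi+\tau\phi$. The latent parameter ranges over
$$\mathcal Z=\Big\{z\in\mathcal P_p:\ |z|\le B',\ \ \nabla^2(z+\Phi)\succeq\tfrac\mu2I\text{ on }\mathbb B\Big\},$$
where $B$ and then $B'$ are sufficiently large constants. The set $\mathcal Z$ is compact and convex, and it does not depend on $S$.

Partition $\mathcal X$ into $J^d$ equal cubical cells. Let $\mathcal G_J$ consist of the maps $\mathcal X\to\mathcal Z$ that are polynomial in $x$, of degree at most $\beta-1$, on each cell. Then $\dim(\mathcal G_J)\le CJ^d$.

**Theorem 2.** *Suppose Assumption 1 holds, let $p$ be odd or equal to 2, and put $s=\min\{p,\beta\}$. The following hold for any law of the context.*

1. *For $z\in\mathcal Z$, the minimizer $w_p(z)$ is unique and lies in $S^\circ$. The map $w_p$ is $C$-Lipschitz on $\mathcal Z$. If $\phi\in C^k(S^\circ)$ with $k\ge2$, then $w_p$ is $C^{k-1}$ on a neighborhood of $\mathcal Z$.*

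2. *For $J\ge C$, there is $g\in\mathcal G_J$ such that $\pi=w_p\circ g$ satisfies*
$$R_\pi(x)\le C(J^{-2s}+\tau\nu)\qquad\text{for every }x\in\mathcal X.$$

3. *Let $\hat\pi$ minimize the empirical loss of $N\ge2$ i.i.d. samples over $\{w_p\circ g:g\in\mathcal G_J\}$. If $\tau\le1/(\nu N)$ and $J=\lceil C(N/\log N)^{1/(2s+d)}\rceil$, then*
$$\mathbb E\,R(\hat\pi)\le C\Big(\frac{\log N}{N}\Big)^{2s/(2s+d)}.$$

*Proof.* The objective is closed and strongly convex, and its gradient diverges at the relative boundary. It therefore has a unique minimizer, which lies in $S^\circ$. Its Hessian is positive definite, so the implicit function theorem gives the smoothness claim. Subtracting the optimality conditions for $z$ and $z'$ gives
$$\tfrac\mu2|w_p(z)-w_p(z')|\le\sup_{\mathbb B}|\nabla(z-z')|\le C|z-z'|.$$
This proves part 1.

For part 2, fix a cell with center $\bar x$ and put $\bar w=\pi^*(\bar x)$. For $x$ in the cell, let $T_x$ be the degree-$p$ Taylor polynomial of $L(\cdot;x)$ at $\bar w$. Define
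$$\Psi_x(w)=T_x(w)+\Phi(w-\bar w).$$
This function is $\mu$-strongly convex on $\mathbb B$. For $p=1$ it suffices that $B\ge\mu/2$. For $p=2$ its Hessian is $\nabla^2L(\bar w;x)$. For odd $p\ge3$ and large $B$, Taylor's theorem gives
$$\nabla^2\Psi_x(w)\succeq\nabla^2L(w;x)+\big((p+1)B-C\big)|w-\bar w|^{p-1}I\succeq\mu I.$$

The terms of degree $p+1$ cancel in $\Psi_x-\Phi$. After its constant term is removed, this polynomial is an element $z_x$ of $\mathcal P_p$. Because $\bar w$ is fixed on the cell, the coefficients of $z_x$ have bounded derivatives in $x$ up to order $\beta$. Let $g_x$ be their Taylor polynomial of degree $\beta-1$ at $\bar x$. Then $|g_x-z_x|\le CJ^{-\beta}$, so $g_x\in\mathcal Z$ when $J\ge C$.

Now fix $x$, and write $\Psi=g_x+\Phi$, $w^*=\pi^*(x)$ and $\hat w=w_p(g_x)$. By (2), $|w^*-\bar w|\le C/J$. Hence
$$\delta:=|\nabla\Psi(w^*)-\nabla L(w^*;x)|\le C(J^{-p}+J^{-\beta}).$$
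The optimality condition for $\hat w$, convexity of $\Psi$, and (10) give $\Psi(\hat w)\le\Psi(w^*)+\tau\nu$. Put $\Delta=\hat w-w^*$ and $\gamma=\langle\nabla L(w^*;x),\Delta\rangle$. Optimality of $w^*$ gives $\gamma\ge0$. Strong convexity of $\Psi$ yields $\gamma-\delta|\Delta|+\frac\mu4|\Delta|^2\le\tau\nu$, and therefore
$$\gamma+\tfrac\mu8|\Delta|^2\le\tau\nu+2\delta^2/\mu.$$
Since $R_\pi(x)\le\gamma+C|\Delta|^2$, part 2 follows.

For part 3, let $f_\pi=\ell(\pi(x);\xi)-\ell(\pi^*(x);\xi)$, and let $\hat R(\pi)$ be its sample mean. We have $|f_\pi|\le2A$, and strong convexity gives
$$\mathbb Ef_\pi^2\le A^2\,\mathbb E|\pi(x)-\pi^*(x)|^2\le(2A^2/\mu)R(\pi).$$
The class $\mathcal G_J$ is a uniformly bounded subset of a linear space of dimension at most $CJ^d$. By part 1, the policies have a $1/N$-net in the supremum norm whose size has logarithm at most $CJ^d\log N$. Bernstein's inequality and a union bound over this net show that, with probability at least $1-1/N$, every policy in the class satisfies
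$$|\hat R(\pi)-R(\pi)|\le\tfrac12R(\pi)+CJ^d\frac{\log N}N.$$
On this event, $R(\hat\pi)\le3\inf_\pi R(\pi)+CJ^d\log N/N$. Off it, $R(\hat\pi)\le2A$. Part 2 and the choice of $J$ finish the proof. ∎

### 4.2. Sharpness of the Rates

**Corollary 2.** *Let $p$ be odd or equal to 2, and let $\beta\ge p$, $n=d+3$ and $\mu\le1/2$. For sufficiently large $A$ and all $W\ge C$,*
$$cW^{-2p/d}\le\inf_{\dim(\mathcal G)\le W}\ \sup\ \mathcal E(S,\mathcal G)\le CW^{-2p/d},$$
*where $\mathcal G$ has order $p$ and the supremum ranges over all problems satisfying Assumption 1. For $p=1$, every admissible Legendre regularizer attains the upper bound with a piecewise-constant latent model.*

*Proof.* Combine part 1 of Theorem 1 with part 2 of Theorem 2, letting $\tau$ tend to zero.

For the last claim, consider the constant decision $\bar w=\pi^*(\bar x)$ on a cell, and let $w^*=\pi^*(x)$. Since $L(\bar w;\bar x)\le L(w^*;\bar x)$, the bound on mixed derivatives and (2) give
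$$L(\bar w;x)-L(w^*;x)\le C|x-\bar x|\,|\bar w-w^*|\le CJ^{-2}.$$
An admissible layer maps onto $S^\circ$ (Lin, Chen and Wang 2026, Theorem 1). It can therefore approach $\bar w$ arbitrarily closely. ∎

For $p\ge\beta$, the statistical rate in Theorem 2 is minimax optimal among all methods, up to the logarithm. Indeed, for $\mu\le1$ and large $A$, the problems with $S=\mathbb B$ and $\ell(w;\xi)=\frac12|w-\xi|^2$ include nonparametric regression with binary responses. Its minimax squared error has order $N^{-2\beta/(2\beta+d)}$ (Stone 1982).

For $p<\beta$, we prove sharpness among *cellwise methods*. Such a method chooses $J$ and a regularizer, possibly depending on $S$ and $N$, before seeing the data. On each cell it then fits an order-$p$ latent model that is a polynomial of fixed degree in $x$, using only the samples in that cell. The estimator of Theorem 2 has this form when ties are broken separately in each cell.

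**Proposition 2.** *Let $p\ge1$, $n=d+3$ and $\mu\le1/2$, and let $A$ be sufficiently large. For every $\beta$ and $N$, each cellwise method has expected regret at least $cN^{-2p/(2p+d)}$ on some problem satisfying Assumption 1. The constant may depend on the fixed degree.*

*Proof.* Take uniform contexts and $W=\lceil N^{d/(2p+d)}\rceil$. There are at most $W$ values of $J$ with $J^d\le W$, and each gives a class of dimension at most $CW$. By part 1 of Theorem 1 and a union bound, one polytope $S$ forces regret at least $cW^{-2p/d}$ for all these classes under the loss (3). This proves the claim if the method chooses $J^d\le W$ on $S$.

Otherwise, keep $S$ and choose $w_0,w_1\in S$ at distance at least $c$. Let $\ell(w;\xi)=\frac12|w-\xi|^2$. Consider the two laws under which $\xi\in\{w_0,w_1\}$ is independent of $x$ and equals $w_1$ with probability $\frac12\pm\delta$, where $\delta^2=c'W/N$. The optimal decisions are the two means, which differ by at least $2c\delta$.

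The decision at $x$ depends only on the samples in its cell. The Kullback–Leibler divergence between the two laws of those samples is at most $C\delta^2N/J^d\le1/2$ for small $c'$. By Pinsker's inequality, their total variation distance is at most $1/2$. Le Cam's two-point bound then shows that the two expected regrets at $x$ sum to at least $c\delta^2$. Integrating over $x$, one of the two problems has expected regret at least $cW/N$. ∎

## 5. Concluding Remarks

An optimization layer enforces the constraints, but the latent model may still have to learn them. With a learned linear objective, this can reduce a policy to the accuracy of a lookup table under every regularizer. Learning the quadratic terms doubles the worst-case approximation exponent. A sufficiently high odd order recovers the regression rate on every compact convex region, up to a logarithm. The cost is $\binom{n+p}{p}-1$ latent outputs and a convexity constraint on them.

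Several questions remain. For even $p\ge4$, our bounds place the approximation exponent between $2(p-1)/d$ and $2p/d$. Lemma 1 concerns a single layer whose learned objective is a function of the decision, so stacked layers and learned objectives on auxiliary variables are not covered. It would also be useful to know which of the standard combinatorial polytopes are hard for policies of order one.

## References

Amos B, Kolter JZ (2017). OptNet: Differentiable optimization as a layer in neural networks. *ICML*.

Aubin-Frankowski PC, De Castro Y, Parmentier A, Rudi A (2024). Generalization bounds of surrogate policies for combinatorial optimization problems. arXiv:2407.17200.

Bartlett PL, Harvey N, Liaw C, Mehrabian A (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research* 20.

Ben-Tal A, Nemirovski A (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26.

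Berthet Q, Blondel M, Teboul O, Cuturi M, Vert JP, Bach F (2020). Learning with differentiable perturbed optimizers. *NeurIPS*.

Bertsimas D, Koduri N (2022). Data-driven optimization: A reproducing kernel Hilbert space approach. *Operations Research* 70.

Bronshtein EM (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal* 17.

Bubeck S, Eldan R (2019). The entropic barrier: Exponential families, log-concave geometry, and self-concordance. *Mathematics of Operations Research* 44.

Chewi S (2021). The entropic barrier is $n$-self-concordant. arXiv:2112.10947.

Doikov N, Nesterov Y (2022). Local convergence of tensor methods. *Mathematical Programming* 193.

Dudley RM (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.

Ferber A, Huang T, Zha D, Schubert M, Steiner B, Dilkina B, Tian Y (2023). SurCo: Learning linear surrogates for combinatorial nonlinear optimization problems. *ICML*.

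Hong LJ, Huang W, Li X (2026). Contextual decision making: Predictive or generative. arXiv:2610.32584.

Hu Y, Kallus N, Mao X (2022). Fast rates for contextual linear optimization. *Management Science* 68.

Kaibel V, Pashkovich K (2011). Constructing extended formulations from reflection relations. *IPCO*.

Lin Z, Chen R, Wang Y (2026). Smooth learning with hard constraints via Legendre-regularized policies. arXiv:2607.24007.

Maiorov V, Ratsaby J (1999). On the degree of approximation by manifolds of finite pseudo-dimension. *Constructive Approximation* 15.

Min Y, Azizan N (2024). HardNet: Hard-constrained neural networks with universal approximation guarantees. arXiv:2410.10807.

Nesterov Y (2021). Implementable tensor methods in unconstrained convex optimization. *Mathematical Programming* 186.

Rochet JC (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16.

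Schiffer M, Hoppe H, Su Y, Bouvier L, Parmentier A (2026). Combinatorial optimization augmented machine learning. arXiv:2601.10583.

Schneider PJ, Kuhn D (2026). Soft-radial projection for constrained end-to-end learning. arXiv:2602.03461.

Stone CJ (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.
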